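# Discounted Single-Source Shortest Paths: Lower Bounds for Linear Programs and Monotone Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discounted distances *to* a fixed vertex, in a graph with $n$ vertices and $m$ edges, are described by $O(m)$ linear inequalities. We show that discounted distances *from* a fixed vertex require $\Theta(mn)$ inequalities in the worst case, as many as all pairs together. This holds for every discount factor $0<\lambda<1$ and every density. Our programs may depend on the graph and use auxiliary variables. Like the Bellman inequalities, they must work for all nonnegative costs, and their feasible solutions must not overestimate distances. Approximation helps very little: for fixed $\lambda$, a ratio $\rho\le 2^{o(n)}$ requires $\Omega(mn/\log 2\rho)$ inequalities. For exact distances and $m\ge n^{1+\varepsilon}$, we also show that the $\Omega(mn)$ bound survives when lower envelopes are evaluated at linear cost, and that it applies to randomized monotone circuits that never underestimate. On acyclic graphs, this model contains the all-pairs algorithm of Madani, Thorup and Zwick.

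## 1 Introduction

A Deterministic Markov Decision Process (DMDP) is a directed graph with costs on its edges. Given a *discount factor* $0<\lambda<1$, an edge that is preceded by $i$ other edges on a path is charged $\lambda^i$ times its cost. The *discounted distance* $d(u,v)$ is the infimum of the costs of the paths from $u$ to $v$.

The values of a DMDP solve a linear program with one inequality per edge (d'Epenoux [4]). So do the discounted distances to a fixed target. Without discounting, reversing the edges turns a source into a target. With discounting this symmetry is lost, as an optimal path may take a detour merely to postpone an expensive edge.

Madani, Thorup and Zwick [14] studied the Discounted All-Pairs Shortest Paths (DAPSP) problem. Their $\tilde O(m^{1/2}n^2)$-time algorithm has three ingredients: Bellman-Ford steps, random sampling, and the evaluation of a lower envelope of lines at many points. They asked whether $\tilde O(mn)$ time is possible. Karczmarz [9] lowered their bound to $\tilde O(n^{3/2}m^{3/4})$. For one source, the Bellman-Ford procedure of [14] takes $O(mn)$ time even on an acyclic graph, where one target takes $O(m)$ time. We know of no earlier superlinear lower bound on linear programs or circuits for the single-source problem.

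For undiscounted all-pairs shortest paths, cubic lower bounds are known for $(\min,+)$ circuits (Kerr [11]) and for path-comparison algorithms (Karger, Koller and Phillips [10]). Kociumaka and Polak [12] reduced that problem to hop-bounded shortest paths. Some restriction on the model is unavoidable. Discounted distances in an acyclic graph reduce to $O(\log n)$ min-plus products (see Section 2), and Alman and Vassilevska Williams [1] compute such products in truly subcubic time.

We prove two unconditional lower bounds for a single source. The first concerns linear programs whose feasible solutions never overestimate the distances, and which can attain all of them simultaneously within a factor $\rho$. They need $\Omega(mn/g)$ inequalities, where $g=1+\lfloor\log_{1/\lambda}\rho\rfloor$, whenever $g\le n/20$ and $n\le m\le n^2$. This is tight for exact distances, and also for constant $\lambda$ and $\rho$. For fixed $\lambda$, saving a factor $n^\varepsilon$ in size costs a factor $2^{\Omega(n^\varepsilon)}$ in accuracy. The bound extends to convex constraints of bounded dimension and to monotone circuits. In the sparsest case the hard graph is outerplanar.

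The graphs in the first bound are handled in near-linear time by the envelope step of [14]. That step therefore has no near-linear simulation by a linear program, although the permutahedron, which expresses sorting, has a formulation of size $O(n\log n)$ (Goemans [6]). Our second bound allows the envelope step as a primitive, and allows circuits to use randomization with one-sided error. For exact distances and $m\ge n^{1+\varepsilon}$, the size must still be $\Omega(mn)$. At these densities, no circuit built from the three ingredients of [14] can go below $mn$, even for one source in an acyclic graph.

Both proofs start from the factorization method of Yannakakis [19], which was extended to approximation in [2] and to convex cones in [7]. Saunderson [17] studies the limitations of products of small cones, and [20] gives a near-cubic bound for another tractable problem, spanning trees. Our first proof adds up ranks over the possible lengths of a detour. The second uses a graph of overlapping windows, as in Lincoln, Vassilevska Williams and Williams [13], and encodes an index by a number of hops, as in [12]. It plants a fixed pattern in a random labeling, in the spirit of [3], and uses sunflowers [5], as Razborov [16] does for monotone circuits.

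## 2 Programs and circuits for discounted distances

Let $G=(V,E)$ be a directed graph in which all vertices are reachable from a source $s$. Fix $0<\lambda<1$. For costs $c:E\to\mathbb R_{\ge0}$ and a path $P=\langle v_0,\dots,v_k\rangle$, let
$$c(P)=\sum_{i=0}^{k-1}\lambda^i c(v_i,v_{i+1}).$$
Paths may be empty or repeat vertices. The programs and circuits below may depend on $G$, $s$ and $\lambda$, but not on $c$.

**DEFINITION 2.1.** A *program* has variables $c(e)$ for $e\in E$, variables $\delta(v)$ for $v\in V$, and finitely many auxiliary variables. Let $Y$ be the vector of all of them. It is subject to $c\ge0$, to any number of affine equations, and to finitely many *constraints* $A_j(Y)\in K_j$. Here $A_j$ is an affine map into $\mathbb R^{w_j}$, $w_j\ge1$, and $K_j$ is convex. The *size* of the program is $\sum_j w_j^2$. The program is *$\rho$-approximate* if:

(i) every feasible $Y$ satisfies $\delta(v)\le d(s,v)$ for all $v$;

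(ii) every $c\ge 0$ extends to a feasible $Y$ with $\delta(v)\ge d(s,v)/\rho$ for all $v$.

It is *exact* if $\rho=1$.

A program is *linear* if each constraint is a single inequality. Its size is then the number of these inequalities. Maximizing $\sum_v\delta(v)$ in an exact program, with $c$ fixed, yields the distances.

**PROPOSITION 2.1.** *Every graph has an exact linear program of size at most $(m+1)n$.*

*Proof.* For each $t$, and each $u$ that can reach $t$, use a variable $x_t(u)$. Impose $x_t(t)\le0$ and, for every edge between such vertices,
$$x_t(u)\le c(u,v)+\lambda x_t(v).$$
Let $\delta(t)=x_t(s)$. Combining these inequalities along a path gives (i). The choice $x_t(u)=d(u,t)$ gives (ii). $\square$

This program describes the distances between all pairs. We next add the envelope step of [14].

**DEFINITION 2.2.** An *envelope constraint* is given by constants $y_1>\dots>y_a$ and affine functions $\alpha_i,\xi_j,\eta_j$ of $Y$. It consists of the $ab$ inequalities
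$$\eta_j\le\alpha_i+y_i\xi_j,\qquad 1\le i\le a,\quad 1\le j\le b,$$
but its size is counted as $a+b$. An *envelope program* is a linear program that may also contain envelope constraints.

A (monotone) *circuit* has inputs $c(e)$ and $0$, an output for each vertex, and three kinds of gates:

- A nonnegative linear combination has size $0$.
- A minimum of two values has size $1$.
- An *envelope gate*, with constants $y_1>\dots>y_a\ge0$ and inputs $\alpha_1,\dots,\alpha_a,\xi_1,\dots,\xi_b$, returns $\min_i(\alpha_i+y_i\xi_j)$ for every $j$. It has size $a+b$.

Every value in a circuit is a concave function of $c$.

A circuit of size $S$ gives an envelope program of size at most $2S$, which is linear if there are no envelope gates. (This translation is standard; see [8].) Use a variable for each value, an equation for each linear combination, and upper bounds in place of each minimum. The actual values are feasible. By induction over the gates, no feasible solution exceeds them.

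A *randomized circuit* of size $S$ is a distribution over circuits of size at most $S$. It *computes the distances* if no output is ever smaller than the corresponding distance, and for every $c$ and $v$ the output for $v$ equals $d(s,v)$ with probability at least $1/2$. On an acyclic graph, the DAPSP algorithm of [14, Section 5] is of this form. Once its random permutation is fixed, and the infinite table entries are omitted, it is a circuit whose size is at most proportional to its running time. On such a graph the recurrences behind Proposition 2.1 also form a circuit, of size $O(mn)$.

General algorithms can do better. Let $D_k$ and $D_{\le k}$ be the matrices of minimum costs of paths with exactly $k$ and at most $k$ edges, and let $\star$ denote the min-plus product. Doubling, as in [15], gives $D_{2k}=D_k\star\lambda^kD_k$ and $D_{\le2k}=\min\{D_{\le k},\,D_k\star\lambda^kD_{\le k}\}$. This is the reduction for acyclic graphs mentioned in the introduction.

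## 3 First lower bound: approximate programs

**The basic idea.** We offer the source many ways of reaching a set of targets, after different delays. We make the early ways free and put a toll on the others. A target with expensive incoming edges is better off paying the toll, while the other targets remain at distance $0$. We show that for each position of the toll, the constraints that are active there have total dimension at least the number of targets. We also show that a constraint can be active at only a few positions.

**The graph.** Let $g=1+\lfloor\log_{1/\lambda}\rho\rfloor$, so that $\lambda^g<1/\rho$. Let $N,D,T$ be positive integers with $ND\ge3$. The graph has a directed *chain* $s=u_0,u_1,\dots,u_{g(N-1)}$, a set of $D$ *hubs*, and *targets* $t_1,\dots,t_T$. Every hub has an edge to every target. Every $u_i$ with $g\mid i$ has an edge, called an *entry*, to every hub.

Number the $R=ND$ entries as $e_r=(u_{i_r},h_r)$, with $i_1\le\dots\le i_R$. Let $P_{r,k}$ be the path from $s$ to $t_k$ through $e_r$.

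**The test solutions.** For $2\le r\le R$ and $0\le l\le T$, define costs $c_{r,l}$ as follows.

- Each entry $e_{r'}$ with $r'\ge r$ costs $\lambda^{-i_{r'}}$.
- If $l\ge1$, the edge $(h_r,t_l)$ costs $\lambda^{g-i_r-1}$, and the other edges into $t_l$ cost $\lambda^{-i_r-1}$.
- All remaining edges cost $0$.

If $l\ge1$, then $d(s,t_l)\ge1$. Indeed, for $r'\ge r$ the entry alone contributes $1$ to the cost of $P_{r',l}$. For $r'<r$ and $h_{r'}\ne h_r$, this path costs $\lambda^{i_{r'}-i_r}\ge1$. For $r'<r$ and $h_{r'}=h_r$, we have $i_{r'}\le i_r-g$, and the path costs $\lambda^{i_{r'}+g-i_r}\ge1$. On the other hand, if $k\neq l$, then all paths $P_{r',k}$ with $r'<r$ cost $0$, so $d(s,t_k)=0$.

Consider a $\rho$-approximate program, and let $Y_{r,l}$ be the solution that Definition 2.1(ii) provides for $c_{r,l}$. In it, $\delta(t_k)=0$ for $k\ne l$, and $\delta(t_l)\ge1/\rho$ if $l\geq 1$. Define the *slack* $\sigma_{r,k}(Y)=c(P_{r,k})-\delta(t_k)$. For $2\le r<R$ and $1\le k\le T$ we get

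$$\sigma_{r,k}(Y_{r',l})=0\qquad(r'>r,\ l\ne k),\tag{1}$$
$$\sigma_{r,k}(Y_{r,l})=1\qquad(l\ne k),\tag{2}$$
$$\sigma_{r,k}(Y_{r,k})\le1+\lambda^g-1/\rho<1.\tag{3}$$

**Decomposing the slacks.** Replace each $K_j$ by the convex hull of the finitely many points $A_j(Y_{r,l})$. The feasible set can only shrink, and it is now a polyhedron that contains all the test solutions. Each $\sigma_{r,k}$ is nonnegative on it. By the affine form of Farkas' lemma, for every feasible $Y$,
$$\sigma_{r,k}(Y)=\mu^{r,k}_0+\sum_{e\in E}\mu^{r,k}_e\,c(e)+\sum_j\varphi^{r,k}_j(Y).\tag{4}$$
Here the constants $\mu$ are nonnegative, and $\varphi_j^{r,k}$ is an affine function of $A_j(Y)$ that is nonnegative when $A_j(Y)\in K_j$. Whenever the left side of (4) vanishes, so does every term on the right.

We say that constraint $j$ is *active at $r$*, where $2\le r<R$, if $\varphi_j^{r,k}(Y_{r,l})\ne0$ for some $k\ge1$ and $l\ge0$ with $k\ne l$.

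**LEMMA 3.1.** *For every $2\le r<R$, the sum of $w_j$ over the constraints active at $r$ is at least $T$.*

*Proof.* Define $T\times T$ matrices
$$B_j(k,l)=\varphi_j^{r,k}(Y_{r,0})-\varphi_j^{r,k}(Y_{r,l}),\qquad 1\le k,l\le T.$$
Column $l$ of $B_j$ is the image of $A_j(Y_{r,0})-A_j(Y_{r,l})\in\mathbb R^{w_j}$ under a fixed linear map. Hence $B_j$ has rank at most $w_j$. The costs $c_{r,l}$ and $c_{r,0}$ differ only on the edges into $t_l$, where $c_{r,0}$ is zero. Thus (4) gives
$$\sum_jB_j(k,l)=\sigma_{r,k}(Y_{r,0})-\sigma_{r,k}(Y_{r,l})+\sum_{e\text{ into }t_l}\mu_e^{r,k}c_{r,l}(e).$$

For $l=k$ this is positive, by (2) and (3). Suppose that $l\ne k$. By (1), $\sigma_{r,k}$ vanishes at $Y_{r+1,l}$, where all edges into $t_l$ have positive cost. Their multipliers $\mu_e^{r,k}$ are therefore zero, and by (2) the whole expression is zero. So $\sum_jB_j$ is a diagonal matrix with a positive diagonal.

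If $j$ is not active at $r$, then $B_j$ is diagonal, with entries $-\varphi_j^{r,k}(Y_{r,k})\le0$. Removing these matrices from the sum leaves a diagonal matrix with a positive diagonal. The matrices of the active constraints thus add up to a matrix of rank $T$. $\square$

**LEMMA 3.2.** *Constraint $j$ is active at no more than $4(w_j+1)$ values of $r$.*

*Proof.* For every $r$ at which $j$ is active, choose $k_r\ne l_r$ with $\varphi_j^{r,k_r}(Y_{r,l_r})\ne0$. Let $U$ be a uniformly random subset of $\{0,\dots,T\}$, and keep $r$ if $k_r\in U$ and $l_r\notin U$. Some choice of $U$ keeps at least a quarter of these values.

If $r<r'$ are both kept, then $k_r\ne l_{r'}$, so $\varphi_j^{r,k_r}(Y_{r',l_{r'}})=0$ by (1). The matrix $\big(\varphi_j^{r,k_r}(Y_{r',l_{r'}})\big)$, indexed by the kept values, is thus triangular with a nonzero diagonal. Its rank is at most $w_j+1$, the dimension of the space of affine functions on $\mathbb R^{w_j}$. $\square$

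**Choosing the parameters.** Summing Lemma 3.1 over $r$ and applying Lemma 3.2, we get
$$(ND-2)\,T\ \le\ \sum_j4w_j(w_j+1)\ \le\ 8\sum_jw_j^2.$$
Up to a constant factor, no program is smaller than the one that lists all $NDT$ paths to the targets.

Given $n\ge20g$ and $n\le m\le n^2$, let $N=\lfloor n/(4g)\rfloor$, $D=\lceil m/(4n)\rceil$ and $T=\lfloor n/4\rfloor$. The graph has at most $3n/4+1\le n$ vertices and at most $n/4+Dn/2\le m$ edges. Since $N\ge5$, we have $(ND-2)T=\Omega(mn/g)$. If $m\le4n$, there is only one hub, and the graph is outerplanar. We have proved:

**THEOREM 3.1.** *Let $0<\lambda<1$, $\rho\ge1$ and $g=1+\lfloor\log_{1/\lambda}\rho\rfloor$. For $n\ge20g$ and $n\le m\le n^2$, there is an acyclic graph with at most $n$ vertices and $m$ edges on which every $\rho$-approximate program has size $\Omega(mn/g)$. The implied constant is absolute. For $m\le4n$ the graph is outerplanar.*

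By the translation of Section 2, the same bound holds for circuits without envelope gates whose outputs lie between $d(s,v)/\rho$ and $d(s,v)$.

## 4 Second lower bound: envelopes and sampling

The graph of Section 3 has an exact circuit of size $O(m)$, with one envelope gate per hub. A different graph is needed to defeat such gates.

**THEOREM 4.1.** *Let $0<\lambda<1$ and $0<\varepsilon\le1$. For all sufficiently large $n$ and $n^{1+\varepsilon}\le m\le n^2$, there is an acyclic graph with at most $n$ vertices and $m$ edges on which (i) every exact envelope program, and (ii) every randomized circuit that computes the distances, has size $\Omega(mn)$. The implied constant depends only on $\varepsilon$.*

For $n\le m<n^{1+\varepsilon}$ and $\varepsilon<1$, applying the theorem with $\lfloor m^{1/(1+\varepsilon)}\rfloor$ vertices gives the weaker bound $\Omega(mn^{1-\varepsilon})$.

### 4.1 The graph

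Let $1\le p\le q$ be integers, and let $N=2^q$, $\ell=\lceil q/p\rceil$ and $L=2\ell+1$. The graph has layers $0,1,\dots,L$, each a copy of $\{0,1\}^q$. A string in a layer $j<L$ has edges to the $2^p$ strings of layer $j+1$ obtained by deleting its first $p$ bits and appending $p$ arbitrary bits. Number the strings from $1$ to $N$, and let $s_k$ and $t_k$ be the copies of string $k$ in layers $0$ and $L$. Add a chain $s=u_1,\dots,u_N$ and the edges $(u_i,s_i)$.

A *word* is a string $x\in\{0,1\}^{Lp}$, with positions taken modulo $Lp$. Its *window* in layer $j$ consists of the $q$ bits starting at position $jp$. The windows of $x$ form a path from $s_k$ to $t_k$, for some $k=k(x)$, and every such path comes from exactly one word. We identify $x$ with the set of its $L$ vertices in layers $0,\dots,L-1$, and regard these layers as cyclically ordered. Let $P_x$ be the path that follows the chain to $u_k$, moves to $s_k$, and then follows $x$.

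Discounting lets each target choose its own source.

**LEMMA 4.1.** *There are constants $\beta_1,\dots,\beta_N$ with the following property. For any weights $\omega(e)\in[0,1]$ on the edges between layers, there are positive costs $c_\omega$ under which every shortest path from $s$ to $t_k$ is of the form $P_x$, and*
$$c_\omega(P_x)=\beta_k+\lambda^k\omega(x).$$
*Here $k=k(x)$, and $\omega(x)$ is the undiscounted weight of the path of $x$.*

*Proof.* Let $H=4L/(1-\lambda)$ and $\theta=\frac12+\frac{\lambda}{1-\lambda}$. Chain edges cost $0$, and $(u_i,s_i)$ costs $-H\lambda i$. An edge $e$ leaving a layer $j<L-1$ costs $\lambda^{-j}\omega(e)$. An edge $e$ entering $t_k$ costs $\lambda^{-(L-1)}\big(\omega(e)+H(k-\theta)\big)$.

A path that reaches $s_i$ and continues along a path $Q$ to $t_k$ costs $f(i)+\lambda^i\omega(Q)$, where $f(i)=H\lambda^i(k-\theta-i)$. We have
$$f(i+1)-f(i)=4L\lambda^i\left(i-k+\tfrac12\right).$$
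Hence $f(i)\ge f(k)+2L\lambda^k$ for $i\ne k$. As $0\le\omega(Q)\le L$, every shortest path has $i=k$.

Finally, add a constant $A$ to the cost of each edge entering layer $L$, and add $(1-\lambda)A$ to every other cost. Each path from $s$ to layer $L$ becomes more expensive by exactly $A$. For a large $A$, independent of $\omega$, all costs are positive. Take $\beta_k=A-H\theta\lambda^k$. $\square$

When $p=q$, there are four layers, joined by complete bipartite graphs. The lemma then reduces the minimum weight triangle problem, and hence undiscounted all-pairs shortest paths (under subcubic reductions [18]), to a single discounted source.

### 4.2 Random labels

Let $B=L(\ell+1)$. A *labeling* $z$ gives each vertex of layers $0,\dots,L-1$ a label in $\{0,\dots,B-1\}$, and gives $t_k$ the label of $s_k$. Let $\omega_z(u,v)=1$ if $z(v)\le z(u)$, and $\omega_z(u,v)=0$ otherwise.

The *step* of an edge $(u,v)$ is $z(v)-z(u)+B\,\omega_z(u,v)$. It is the number in $\{1,\dots,B\}$ congruent to $z(v)-z(u)$ modulo $B$. The steps along a word $x$ add up to $B\,\omega_z(x)$, so $\omega_z(x)\ge1$. We call $x$ *light* if $\omega_z(x)=1$.

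We call $x$ *planted* if, for every $j$, its vertex in layer $j$ has label $2(\ell+1)j \bmod B$. All steps of a planted word equal $2(\ell+1)$, so its weight is $2$. However, its labels on any $\ell+1$ consecutive layers can be completed to labels that make it light. The $\ell$ steps within these layers add up to $B-(\ell+1)$, and we can let each of the other $\ell+1$ steps be $1$.

A vertex set is *narrow* if it lies in $\ell+1$ cyclically consecutive layers. Let $M=2^{Lp-2q-p}$.

**LEMMA 4.2.** *A vertex set that is not narrow is contained in at most $M$ words.*

*Proof.* The cyclic gaps between the layers that the set meets are all at most $\ell$. A gap smaller than $\ell$ leaves no bit outside the corresponding windows, as $(\ell-1)p<q$. A gap equal to $\ell$ leaves $\ell p-q$ bits. If $\ell=1$, this number is $0$. Otherwise $3\ell>L$, and there are at most two such gaps. The set thus determines all but at most $2(\ell p-q)=Lp-2q-p$ bits. $\square$

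A *narrow sunflower* is a family of words that all contain a narrow set $U$ and are pairwise disjoint outside $U$. The next lemma follows the argument of Erdős and Rado [5].

**LEMMA 4.3.** *For $t\ge1$, every family $F$ of more than $M(tL)^L$ words contains a narrow sunflower of $t+1$ words.*

*Proof.* Let $F_U$ be the set of words of $F$ that contain $U$. Choose an inclusion-maximal $U$ with $|F_U|>M(tL)^{L-|U|}$. The empty set satisfies this inequality, so $U$ exists. As $|F_U|>M$, the set $U$ is narrow, and in particular $|U|<L$.

By maximality, each vertex outside $U$ lies in fewer than $|F_U|/(tL)$ words of $F_U$. Any $t$ or fewer words of $F_U$ have at most $tL$ vertices outside $U$, so another word of $F_U$ avoids all these vertices. We can therefore choose $t+1$ words greedily. $\square$

**LEMMA 4.4.** *Let $\Gamma=L^L\,L!\,B^{L(L+1)}$, and let $z$ be a uniformly random labeling. For every sequence $x_1,x_2,\dots$ of distinct words,*
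$$\sum_r\Pr\big[\text{none of }x_1,\dots,x_{r-1}\text{ is light}\ \big|\ x_r\text{ is planted}\big]\le\Gamma M.$$

*Proof.* Let $t(r)$ be the largest number of earlier words that form a narrow sunflower together with $x_r$, and let $\pi=B^{-L}$. Condition on $x_r$ being planted. The labels of the common set $U$ can be completed so as to make any other word of this sunflower light. Outside $U$, these words are disjoint from each other and from $x_r$. They are therefore light independently, each with probability at least $\pi$. The $r$-th term is thus at most $(1-\pi)^{t(r)}$.

The words with $t(r)=t$ contain no narrow sunflower of $t+2$ words, since its last word would have $t(r)>t$. By Lemma 4.3 there are at most $M((t+1)L)^L$ of them. Using $(t+1)^L\le L!\binom{t+L}{L}$, the sum is at most
$$ML^LL!\sum_{t\ge0}\binom{t+L}{L}(1-\pi)^t=ML^LL!\,\pi^{-(L+1)}=\Gamma M.\qquad\square$$

### 4.3 The lower bound

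An envelope constraint contains many inequalities, but the set of those that are tight has a simple structure.

**LEMMA 4.5.** *Given an envelope constraint of size $a+b$, one can form $a+2b$ ordered lists of its inequalities with the following property. At any feasible solution, every inequality that is not tight belongs to a prefix of some list in which no inequality is tight.*

*Proof.* Let $\sigma_{ij}=\alpha_i+y_i\xi_j-\eta_j\ge0$ be the slack of inequality $(i,j)$. For each $i$, take the list $(i,1),\dots,(i,b)$. For each $j$, take the list $(1,j),\dots,(a,j)$ and its reverse.

Suppose that $\sigma_{ij}>0$ and that none of the three lists containing $(i,j)$ has a suitable prefix. Then $\sigma_{ij'}=0$ for some $j'$, and $\sigma_{i_1j}=\sigma_{i_2j}=0$ for some $i_1<i<i_2$. The difference $\sigma_{hj}-\sigma_{hj'}$ is an affine function of $y_h$. It is nonpositive for $h=i_1$ and $h=i_2$, and hence for $h=i$. This gives $\sigma_{ij}\le0$, a contradiction. $\square$

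A program *certifies* a word $x$ if $\delta(t_{k(x)})\le c(P_x)$ holds in all its feasible solutions.

**LEMMA 4.6.** *Suppose that an envelope program of size $S$ satisfies Definition 2.1(ii) with $\rho=1$, and certifies at least half of the words. Then $2S+|E|+N\ge2^{2q+p}/(2\Gamma)$.*

*Proof.* Add variables $\delta'_k$ and the $N$ inequalities $\delta'_k\le\delta(t_k)$. Form the lists of Lemma 4.5 for every envelope constraint. Let each other inequality, including those in $c\ge0$, be a list by itself. There are at most $2S+|E|+N$ lists.

For a labeling $z$, Lemma 4.1 gives $d(s,t_k)\ge\beta_k+\lambda^k$ under the costs $c_{\omega_z}$. There is therefore a feasible solution $Y_z$ with these costs and with $\delta'_k=\beta_k+\lambda^k$ for all $k$. For a certified word $x$ with $k(x)=k$, the function $\sigma_x=c(P_x)-\delta'_k$ is nonnegative on the feasible polyhedron, and
$$\sigma_x(Y_z)=\lambda^k(\omega_z(x)-1).$$

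By Farkas' lemma, on this polyhedron $\sigma_x$ is a nonnegative constant plus a positive combination of the slacks of some set $I_x$ of inequalities. The constant is zero, since $x$ is light under some labeling. Thus $x$ is light under $z$ if and only if all the inequalities of $I_x$ are tight at $Y_z$.

Say that a list *catches* $x$ under $z$ if it has a prefix that meets $I_x$ and contains no inequality tight at $Y_z$. A planted word is not light, so by Lemma 4.5 every planted certified word is caught by some list. For each certified $x$ we therefore have
$$1\le\sum_{\text{lists }\Lambda}\Pr[\Lambda\text{ catches }x\mid x\text{ is planted}].\tag{5}$$

Fix a list $\Lambda$. Order the certified words $x$ for which $I_x$ meets $\Lambda$ by the first position at which it does so, breaking ties arbitrarily. If $\Lambda$ catches $x$, then the same prefix meets $I_{x'}$ for every earlier $x'$, so no earlier word is light. By Lemma 4.4, the total contribution of $\Lambda$ to (5), over all $x$, is at most $\Gamma M$.

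Summing (5) over at least $2^{Lp}/2$ certified words shows that the number of lists is at least $2^{Lp}/(2\Gamma M)=2^{2q+p}/(2\Gamma)$. $\square$

*Proof.* (Of Theorem 4.1(i).) Let
$$\kappa=2\lceil2/\varepsilon\rceil+3,\qquad q=\lfloor\log_2(n/\kappa)\rfloor,\qquad p=\min\{q,\lfloor\log_2(m/n)\rfloor\}.$$
For large $n$ we have $p\ge\varepsilon q/2\ge1$. Hence $L+2\le\kappa$, and $\Gamma$ is bounded in terms of $\varepsilon$. The graph has $(L+2)N\le n$ vertices and at most $(L+2)N2^p\le m$ edges. Also, $2^{2q+p}=\Omega(mn)$. An exact program certifies every word, so Lemma 4.6 gives $2S\ge\Omega(mn)-O(m)$. $\square$

*Proof.* (Of Theorem 4.1(ii).) We use the same graph. Fix a word $x$, with $k(x)=k$. Let $\omega$ be $0$ on the edges of $x$ and $1$ elsewhere. By Lemma 4.1, $P_x$ is the unique shortest path to $t_k$ under the positive costs $c^*=c_\omega$. It remains shortest in a neighborhood of $c^*$.

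With probability at least $1/2$, the output $F$ of the random circuit for $t_k$ is correct at $c^*$. The concave function $F(c)-c(P_x)$ is then zero at $c^*$. It is nonnegative near $c^*$, because the circuit never underestimates. If it were positive at some $c\ge0$, concavity would make it negative at $c^*+\tau(c^*-c)$ for small $\tau>0$. Hence $F(c)\le c(P_x)$ for all $c\ge0$, and the program obtained from the circuit certifies $x$.

By averaging, the program of some circuit in the distribution certifies at least half of the words. It satisfies Definition 2.1(ii) with $\rho=1$, again because the circuit never underestimates. Its size is at most twice that of the circuit, and Lemma 4.6 applies as before. $\square$

## 5 Open problems

Does every graph have a $\rho$-approximate linear program of size $O(m+mn/g)$, matching Theorem 3.1 for large $\rho$? Is there an $\Omega(n^2/\mathrm{polylog}\,n)$ lower bound for exact envelope programs when $m=O(n)$? Can envelope gates approximate the distances from a source within a constant factor, in every acyclic graph, with near-linear size?
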